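\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\wn}[1]{\lVert #1\rVert_{\nu}}
\DeclareMathOperator{\dv}{div}

\title{How Much Value Can Policy Gradient Lose?\\ Sharp Step-Size Thresholds in Weakly Smooth Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the score of a policy is $\beta$-H\"older, the standard analysis allows a policy gradient step of size $h$ to lose $O(h^{1+\beta})$ in expected value. We improve the amortized loss to $O(h^{1+2\beta})$, up to a logarithmic factor in one endpoint case, whenever the second moment of the update is proportional to its preconditioner. This covers one-parameter policy gradient with nondegenerate noise. It also covers natural policy gradient in any dimension, with an exact nondegenerate Fisher matrix, once returns are randomly rounded to one bit. With steps $\lambda t^{-q}$ the value then converges almost surely for $q>1/(1+2\beta)$. A six-armed bandit shows that this threshold is exact: at or below it, policy gradient can travel from a nearly best policy to a nearly worst one. For Lipschitz scores, rounding the returns moves the exact threshold of natural policy gradient from the Robbins--Monro value $1/2$ to $1/3$, although it adds noise.
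\end{abstract}

\section{Introduction}

Policy gradient is designed as an ascent method, but a sampled step can lower the value $J$. Zhang, Erdogdu and Garg \cite{ZEG} control this effect for policies with a $\beta$-H\"older score. At a fixed batch size, the proof of their main theorem gives
\begin{equation}\label{eq:old}
\E J(\theta_T)\ge J(\theta_0)-C\sum_{t\le T}h_t^{1+\beta_0},\qquad \beta_0\le\min(\beta,1/2),
\end{equation}
where the $h_t$ are the step sizes. The argument of \cite{LHLT} for H\"older objectives gives the exponent $1+\beta$. When these losses are summable, $J(\theta_t)$ converges almost surely. For $\beta=1$ this is the Robbins--Monro condition. However, \cite{ZEG} also use the rates $h_t=\lambda t^{-q}$ with small $q$. There they bound time averages of the gradient, and leave the distribution of $J(\theta_t)$ to future work.

Their hypothesis contains information that these arguments discard. It constrains the score at every state and action, so the whole law of the sampled gradient varies in a H\"older way, and not only its mean. We ask two questions: (i) \emph{how far can this raise the exponent in \eqref{eq:old}?} (ii) \emph{Can the natural gradient help?}

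\textbf{Summary of Contributions.} We call a recursion \emph{balanced} if, near stationary points, the second moment of its update is a scalar multiple of its preconditioner. For balanced recursions the exponent is $1+2\beta$ (Theorem~\ref{th:up}). We need no bounded iterates, no condition on the critical set, and no growth of the batch size. The proof follows the value plus a multiple of the entropy of the iterate. A band-limited smoothing makes this possible for discrete steps, singular noise and H\"older coefficients.

Theorem~\ref{th:low} gives three counterexamples. The first shows that $1+2\beta$ is optimal for every $\beta\in(0,1]$. The second shows that it is optimal for one-bit natural policy gradient when $\beta=1$. The third shows that the improvement is false without rounding, already with two parameters.

In \S2 and \S3 we describe the setting and the algorithms, and in \S4 we list balanced recursions. The results are in \S5, and \S6 covers earlier work. The proofs are in the appendices.

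\section{Background}
\subsection{Markov Decision Processes}
We consider an MDP with discount $\gamma\in[0,1)$, a fixed initial distribution, and rewards $|r_t|\le\alpha$. We write $|\cdot|$ for Euclidean norms. The constants $c,C>0$ may change from line to line.

\textbf{Policies:} The policy $\pi_\theta(a|s)$ is a positive density, differentiable in $\theta\in\R^N$. Its score is $\psi_\theta=\nabla_\theta\log\pi_\theta$.

\textbf{Value Functions:} Let $J(\theta)=(1-\gamma)\E\sum_t\gamma^tr_t$, let $Q_\theta$ be the Q-function, and let $d_\theta$ be the normalized discounted visitation distribution. Then $\nabla J=\E_{d_\theta}[Q_\theta\psi_\theta]$. The Fisher matrix is $K(\theta)=\E_{d_\theta}[\psi_\theta\psi_\theta^\top]$.

\section{Algorithms}
\subsection{Policy Class}
We keep only one of the conditions of \cite{ZEG}.
\begin{assumption}\label{as}
(Weak Smoothness) There are $\beta\in(0,1]$ and $L$ such that $|\psi_\theta(s,a)-\psi_{\theta'}(s,a)|\le L|\theta-\theta'|^\beta$ for all $s,a$ and all $\theta,\theta'\in\R^N$.
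\end{assumption}

\subsection{Policy Gradient}
The sampler of \cite{ZEG} runs one trajectory whose length is a sum of two independent geometric variables. It returns $(s,a)\sim d_\theta$ and a number $v$ with $\E[v|s,a]=Q_\theta(s,a)$ and $|v|\le V:=\alpha/(1-\sqrt\gamma)$. When $\gamma=0$, $v$ is the immediate reward. Fix a batch size $B\ge1$ and put $\hat g=B^{-1}\sum_{i\le B}v_i\psi_\theta(s_i,a_i)$. All our methods have the form
\begin{equation}\label{eq:rec}
\theta_t=\theta_{t-1}+h_tg_t,
\end{equation}
where the law of $g_t$ given the past depends only on $\theta=\theta_{t-1}$. We write $\E_\theta$ for its expectation.
\begin{itemize}
\item \textbf{PG} \cite[Algorithm 1]{ZEG}: $g=\hat g$.
\item \textbf{Damped NPG} \cite[Algorithm 2]{ZEG}: $g=(\hat K+\xi I)^{-1}\hat g$, where $\xi>0$ and $\hat K$ is the empirical Fisher matrix of an independent batch.
\item \textbf{NPG}: $g=K(\theta)^{-1}\hat g$.
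\item \textbf{One-bit NPG}: as NPG, but each $v_i$ is independently replaced by $\pm V$, with probabilities $(1\pm v_i/V)/2$. This leaves the mean unchanged.
\end{itemize}
For the last two methods we always assume $K(\theta)\succeq cI$ for all $\theta$.

\begin{definition}
The law of $g$ is \emph{$\beta$-regular} if for every $n$ there is $C_n$ such that $\E_\theta|g|^n\le C_n$ and
\[
|\E_\theta f(g)-\E_{\theta'}f(g)|\le C_n|\theta-\theta'|^\beta
\]
for all $\theta,\theta'$ and all $C^1$ functions with $|f(g)|+|\nabla f(g)|\le(1+|g|)^n$.
\end{definition}
Under Assumption~\ref{as}, all four methods are $\beta$-regular and $\nabla J$ is bounded and $\beta$-H\"older (Lemma~\ref{lem:reg}). The next property is the one that distinguishes them.

\begin{definition}
The recursion is \emph{balanced} if there are a measurable symmetric matrix $M(\theta)$ with $cI\preceq M\preceq CI$, and a $\beta$-H\"older scalar $\tau(\theta)\in[c,C]$, such that
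\[
\E_\theta g=M(\theta)\nabla J(\theta),\qquad |\E_\theta[gg^\top]-\tau(\theta)M(\theta)|\le C|\nabla J(\theta)|.
\]
\end{definition}
\textbf{Remarks:} This is a form of Einstein's relation between diffusion and mobility. It says that every direction has the same temperature $h\tau/2$.

\subsection{Learning Rates}
The upper bound allows any nonincreasing steps. The counterexamples use the decaying rate $h_t=\lambda t^{-q}$ of \cite{ZEG}, with arbitrary $\lambda>0$.

\section{Applications}
\begin{example}\label{ex:one}
(One Parameter) Let $N=1$ and $\inf_\theta\E_\theta[v^2\psi_\theta^2]>0$. Then PG and damped NPG are balanced.
\end{example}
Take $M=1$ or $M=\E_\theta(\hat K+\xi)^{-1}$, respectively, and $\tau=\E_\theta g^2/M$. Both are bounded and H\"older by Lemma~\ref{lem:reg}. They are bounded below by Jensen's inequality and $\E_\theta\hat g^2\ge\E_\theta[v^2\psi_\theta^2]/B$.

\begin{example}\label{ex:bit}
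(One-Bit Returns) One-bit NPG is balanced with constant $\tau$, for every MDP and every $N$.
\end{example}
Here $M=K^{-1}$ and $\tau=V^2/B$. Indeed, the squared return is constant, so
\[
\E_\theta[gg^\top]=\tfrac{V^2}{B}K^{-1}+(1-\tfrac1B)K^{-1}\nabla J\,\nabla J^\top K^{-1}.
\]

\begin{example}\label{ex:gg}
(Generalized Gaussian Policy) Let $\gamma=0$, let the rewards be $\pm1$, and let $\pi_\theta(a)\propto\exp(-\sum_i|a_i-\theta_i|^{1+\beta})$. Then $K$ is a constant multiple of $I$, so the same computation shows that PG itself is balanced.
\end{example}

\section{Main Results}
Put $e(h)=h^{1+2\beta}$, except when $\beta=1$ and $\tau$ is not constant, where we put $e(h)=h^3\log^2(1/h)$.

\begin{theorem}\label{th:up}
Let $J$ be bounded, with a bounded $\beta$-H\"older gradient, and let \eqref{eq:rec} be $\beta$-regular and balanced. There is $C$ such that for every $\theta_0$, all nonincreasing $h_t\in(0,1/2]$, every $T$, and every stopping time $\sigma\le T$,
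\begin{equation}\label{eq:main}
\E J(\theta_\sigma)\ge J(\theta_0)-C\Big(h_1\log\frac1{h_1}+\sum_{t\le T}e(h_t)\Big).
\end{equation}
If $h_t\downarrow0$ and $\sum_te(h_t)<\infty$, then $J(\theta_t)$ converges almost surely. If also $\sum_th_t=\infty$, then $\nabla J(\theta_t)\to0$ almost surely.
\end{theorem}

\textbf{Remarks:} Under Assumption~\ref{as}, the theorem applies to Examples~\ref{ex:one}--\ref{ex:gg}. For $\beta>1/2$ it allows steps that are not square summable. The constant may depend on $N$.

\begin{theorem}\label{th:low}
Let $\beta\in(0,1]$, $B\ge1$, and $h_t=\lambda t^{-q}$ with $\lambda,q>0$. In each case below there are a single-state MDP with $\gamma=0$ and $\alpha=1$, a policy class with bounded score satisfying Assumption~\ref{as}, and a point $\theta_0$, such that with probability at least $0.99$ the sequence $J(\theta_t)$ has no limit.
\begin{enumerate}
\item[(a)] $q\le1/(1+2\beta)$, for PG with six actions in the setting of Example~\ref{ex:one}.
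\item[(b)] $q\le1/3$, for one-bit NPG with $N=2$ and a Lipschitz score.
\item[(c)] $q\le(1+\beta)/(1+3\beta)$, for PG or NPG with $N=2$ and $K\succeq cI$.
\end{enumerate}
In case (a), $\nabla J(\theta_t)\not\to0$ on the same event. Alternatively, the instance in (a) can be chosen so that $\sup J-\inf J\ge1/4$, $J(\theta_0)\ge\sup J-0.01$, and $\lim_tJ(\theta_t)\le\inf J+0.01$ with probability at least $0.99$.
\end{theorem}

\textbf{Remarks:} These instances also satisfy Assumptions 1--3 of \cite{ZEG}. A bounded score gives $\mathrm{KL}(\pi_\theta\|\pi_{\theta+\eta})\le C\min(|\eta|,|\eta|^2)$, and ergodicity is trivial. Their mismatch coefficient $D_\infty$ is finite as well.

The interval $1/(1+2\beta)<q\le(1+\beta)/(1+3\beta)$ is never empty. For such $q$, NPG fails on the instance in (c), while one-bit NPG converges on the same instance with the same steps.

\begin{corollary}
Under Assumption~\ref{as}, Table~\ref{tab} describes the worst-case behaviour of $J(\theta_t)$ for $h_t=\lambda t^{-q}$ and $0<q\le1$.
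\end{corollary}

\begin{table}[h]
\centering
\caption{Step-size thresholds. The convergence entry in the last row follows from the classical ascent inequality. The other entries follow from Theorems~\ref{th:up} and~\ref{th:low}. All three rows are exact for $\beta=1$, and the first is exact for every $\beta$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Converges almost surely & Can fail to converge\\
\midrule
PG, as in Example~\ref{ex:one} & $q>1/(1+2\beta)$ & $q\le1/(1+2\beta)$\\
One-bit NPG & $q>1/(1+2\beta)$ & $q\le1/3$\\
PG or NPG in general & $q>1/(1+\beta)$ & $q\le(1+\beta)/(1+3\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Optimization and Stochastic Approximation}
Bertsekas and Tsitsiklis \cite{BT} proved convergence of values and gradients without bounded iterates, assuming $\sum h_t^2<\infty$. Lei et al.\ \cite{LHLT} proved convergence of values for H\"older gradients, assuming $\sum h_t^{1+\beta}<\infty$. These are the closest results we know to Theorem~\ref{th:up}.

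Slower decay is known to suffice under global conditions on the problem. Examples are bounded iterates together with a set of critical values that has empty interior \cite{Ben}, or a globally stable equilibrium \cite{LM}. The works \cite{Jin,NNNM} relate the admissible decay to the number of finite noise moments. Our counterexamples have bounded noise, so their obstruction is of a different kind.

Several of our tools are borrowed. Free energy is the classical Lyapunov function of the Fokker--Planck equation \cite{JKO}. Chaudhari and Soatto \cite{CS} applied it to a diffusion model of SGD, and noted that anisotropic noise creates cycles. Matching noise to a preconditioner is standard in Langevin sampling \cite{MCF}. Our proof uses a commutator estimate in the style of DiPerna and Lions \cite{DL}, Peetre's bounds for band-limited functions \cite{Pee}, and an integration by parts of Lions--Villani type \cite{LV}. Theorem~\ref{th:low}(c) is a version of Feynman's two-temperature ratchet; see \cite{Rei}.

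\subsection{Reinforcement Learning}
Almost sure convergence of policy gradient under Robbins--Monro steps is proved in \cite{ZKZB}. H\"older scores are studied in \cite{ZEG,Bedi}. Papini et al.\ \cite{PPR} prevent loss of value by adapting the batch size, whereas our batch size is fixed. Recent lower bounds \cite{Pac} count the queries needed to find one approximately stationary policy, which is a separate question from the long-run behaviour of the iterates. The natural policy gradient is due to Kakade \cite{Kak}. Random rounding of rewards was used for Thompson sampling in \cite{AG}.

\section{Discussion}
For balanced recursions, the loss exponent in \eqref{eq:old} can be raised to $1+2\beta$ and no further. Without balance it cannot exceed $1+2\beta/(1+\beta)$.

Our results concern loss of value and last-iterate convergence. We do not claim a better sample complexity for finding a stationary point. One-bit NPG uses the exact Fisher matrix, and for $\beta<1$ we only locate its threshold in $[1/3,1/(1+2\beta)]$. We also have not removed the logarithm for $\beta=1$ and variable $\tau$, although it does not affect Table~\ref{tab}.

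\begin{thebibliography}{99}\small
\bibitem{AG} S. Agrawal, N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
\bibitem{Bedi} A. S. Bedi, A. Parayil, J. Zhang, M. Wang, A. Koppel. On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. S\'eminaire de Probabilit\'es XXXIII, 1999.
\bibitem{BT} D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM J. Optim., 2000.
\bibitem{CS} P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. ICLR, 2018.
\bibitem{DL} R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math., 1989.
\bibitem{Jin} R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601.
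\bibitem{JKO} R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker--Planck equation. SIAM J. Math. Anal., 1998.
\bibitem{Kak} S. Kakade. A natural policy gradient. NeurIPS, 2001.
\bibitem{LM} C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.
\bibitem{LHLT} Y. Lei, T. Hu, G. Li, K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. arXiv:1902.00908.
\bibitem{LV} P.-L. Lions, C. Villani. R\'egularit\'e optimale de racines carr\'ees. C. R. Acad. Sci. Paris, 1995.
\bibitem{MCF} Y.-A. Ma, T. Chen, E. Fox. A complete recipe for stochastic gradient MCMC. NeurIPS, 2015.
\bibitem{NNNM} H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, S. T. Maguluri. Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.
\bibitem{Pac} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
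\bibitem{PPR} M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. arXiv:1905.03231.
\bibitem{Pee} J. Peetre. On spaces of Triebel--Lizorkin type. Ark. Mat., 1975.
\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep., 2002.
\bibitem{ZKZB} K. Zhang, A. Koppel, H. Zhu, T. Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. SIAM J. Control Optim., 2020.
\bibitem{ZEG} M. S. Zhang, M. A. Erdogdu, A. Garg. Convergence and optimality of policy gradient methods in weakly smooth settings. arXiv:2111.00185.
\end{thebibliography}

\appendix
\section{Weak Smoothness of the Update}
Let $\omega$ denote all the data drawn in one iteration. Call a family $\Lambda_\theta(\omega)$ \emph{tame} if $\sup_\theta\E_\theta|\Lambda_\theta|^n<\infty$ for every $n$.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{as} hold. Suppose $G_\theta(\omega)$ is tame and $|G_{\theta'}-G_\theta|\le\Lambda_\theta|\theta'-\theta|^\beta$ for $|\theta'-\theta|\le1$, with $\Lambda_\theta$ tame. Then the law of $G_\theta$ is $\beta$-regular. This applies to $\psi_\theta$, to $(\hat K+\xi I)^{-1}$, and to all four updates. In particular $K$ and $\nabla J$ are bounded and $\beta$-H\"older.
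\end{lemma}
\begin{proof}
Assumption~\ref{as} gives $\pi_{\theta+\eta}\ge\pi_\theta\exp(\langle\psi_\theta,\eta\rangle-L|\eta|^{1+\beta})$. Integrate over actions, with $\eta$ a signed coordinate vector. This bounds the exponential moments of each coordinate of $\psi_\theta$, uniformly in $\theta$ and the state. The score $S_\theta$ of the law of $\omega$ is a sum of such scores, over an independent number of terms with exponential tails. Hence $S_\theta$ is tame.

For $|\theta-\theta'|>1$ the moment bounds suffice. Otherwise put $\theta_u=\theta+u(\theta'-\theta)$ and write
\[
\E_{\theta'}f(G_{\theta'})-\E_\theta f(G_\theta)=\E_{\theta'}[f(G_{\theta'})-f(G_\theta)]+\int_0^1\E_{\theta_u}\big[f(G_\theta)\langle S_{\theta_u},\theta'-\theta\rangle\big]du.
\]
Since $|G_\theta|\le|G_{\theta_u}|+\Lambda_{\theta_u}$, H\"older's inequality bounds both terms by $C|\theta-\theta'|^\beta$.

The hypothesis is immediate for $\psi_\theta$ and for $\hat g$, rounded or not. This gives the claims about $K$ and $\nabla J=\E_\theta\hat g$. So $K^{-1}$ is bounded and H\"older when $K\succeq cI$. The matrix $(\hat K+\xi I)^{-1}$ is a bounded Lipschitz function of $\hat K$. Finally, the hypothesis is preserved by sums and products.
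\end{proof}

\section{Theorem \ref{th:up}}
\subsection{Band-Limited Smoothing}
Let $m=N+3$. Convolve $(1+|x|)^{-m}$ with a nonzero nonnegative Schwartz function whose Fourier transform is supported in the unit ball, and normalize. This gives a probability density $\varphi$ with spectrum in the unit ball, such that
\[
\varphi(x)\asymp(1+|x|)^{-m},\qquad|\nabla\varphi|+|\nabla^2\varphi|\le C\varphi.
\]
Write $\varphi_\ell(x)=\ell^{-N}\varphi(x/\ell)$. Let $\rho$ be a measure with mass $|\rho|\in(0,1]$ and a finite first moment, and set
\[
\nu=\rho*\varphi_\ell,\qquad\wn f^2=\int|f|^2/\nu,\qquad f^*(x)=\int\ell^{-N}(1+|u|/\ell)^{-2m}|f(x-u)|\,du.
\]

\begin{lemma}\label{lem:band}
If $f\in L^1$ has spectrum in the ball of radius $2/\ell$, then
\[
|f(x-y)|+\ell|\nabla f(x-y)|\le C(1+|y|/\ell)^{2m}f^*(x),\qquad\wn{f^*}\le C\wn f.
\]
In particular $\wn{\nabla f}\le C\ell^{-1}\wn f$. The constants depend only on $N$.
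\end{lemma}
\begin{proof}
We have $f=f*\chi_\ell$ for a fixed Schwartz function $\chi$ whose Fourier transform is $1$ on the ball of radius $2$. The first bound follows from $(1+|u-y|)^{-1}\le(1+|y|)/(1+|u|)$. The same inequality gives $\nu(x)\le C(1+|u|/\ell)^m\nu(x+u)$, so $\wn{f(\cdot-u)}\le C(1+|u|/\ell)^{m/2}\wn f$. Now apply Minkowski's inequality.
\end{proof}

For $\ell\le1$, put $\tilde J=J*\varphi_\ell$ and $\tilde\tau=\tau*\varphi_{\sqrt\ell}$. Both have spectrum in the ball of radius $1/\ell$, and $c\le\tilde\tau\le C$. The H\"older conditions give
\begin{equation}\label{eq:moll}
|\nabla\tilde J-\nabla J|+\ell|\nabla^2\tilde J|\le C\ell^\beta,\qquad|\tilde\tau-\tau|\le C\ell^{\beta/2},\qquad\ell|\nabla\tilde\tau|\le C\ell^{(1+\beta)/2}\le C\ell^\beta.
\end{equation}
Define the free energy
\[
\F_{h,\ell}(\rho)=\int\tilde J\nu-\frac h2\int\tilde\tau\,\nu\log\nu,\qquad\F_{h,\ell}(0)=0.
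\]

\subsection{One Step}
\begin{lemma}\label{lem:step}
There are constants $R\ge1$ and $C$ with the following property. Let $Rh\le\ell\le2Rh\le1$, and let $\rho'$ be the image of $\rho$ under one step of size $h$. Then
\[
\F_{h,\ell}(\rho')\ge\F_{h,\ell}(\rho)-Ch^{1+2\beta}-Ch^{2+\beta}\int\nu(1+\log\nu)^2.
\]
The last term can be omitted if $\tau$ is constant.
\end{lemma}
\begin{proof}
Until we fix $R$ at the end, no constant depends on it. Set
\[
w=h\nabla\nu/\nu,\qquad Z=\nu\nabla\tilde J-\tfrac h2\tilde\tau\nabla\nu,\qquad\varepsilon=\ell^\beta,\qquad\Delta=R^{-1}\wn Z+\varepsilon.
\]
Then $|w|\le C/R$ and $|Z|\le C\nu$, and $Z$ has spectrum in the ball of radius $2/\ell$.

\emph{Step 1: second derivatives.} Differentiating $\tilde\tau w/2=\nabla\tilde J-Z/\nu$ gives
\[
\tfrac12\tilde\tau\,\nu h\nabla w=\nu h\nabla^2\tilde J-\tfrac12\nu\,w\otimes h\nabla\tilde\tau-h\nabla Z+Z\otimes w.
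\]
By \eqref{eq:moll} and Lemma~\ref{lem:band}, $\wn{\nu h\nabla w}\le C\Delta$. Since $w$ and $\nabla w$ are bounded, we may integrate by parts:
\[
\wn{\nu|w|^2}^2=h\int|w|^2w\cdot\nabla\nu=-h\int\nu\dv(|w|^2w)\le C\wn{\nu|w|^2}\wn{\nu h\nabla w}.
\]
As $h^2\nabla^2\nu=\nu(h\nabla w+w\otimes w)$, we obtain
\begin{equation}\label{eq:second}
\wn{\nu|w|^2}+\wn{h^2\nabla^2\nu}\le C\Delta.
\end{equation}

\emph{Step 2: the flux.} The new density $\nu'=\rho'*\varphi_\ell$ equals $\nu-h\dv\jj$, where
\[
\jj(x)=\int\E_y\Big[g\int_0^1\varphi_\ell(x-y-shg)\,ds\Big]\rho(dy).
\]
This is the convolution of $\varphi_\ell$ with a finite vector measure, so Lemma~\ref{lem:band} applies to it. We claim that
\begin{equation}\label{eq:flux}
\wn{\jj-MZ}\le C\Delta.
\end{equation}

The function of $g$ in the brackets, and its gradient, are bounded by $C\varphi_\ell(x-y)(1+|g|)^{m+1}$. By regularity, replacing $\E_y$ with $\E_x$ therefore changes $\jj(x)$ by at most $C\int|x-y|^\beta\varphi_\ell(x-y)\rho(dy)$. By Cauchy--Schwarz, the squared $\wn\cdot$-norm of this error is at most
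\[
C\iint|x-y|^{2\beta}\varphi_\ell(x-y)\,\rho(dy)\,dx\le C\varepsilon^2.
\]
After the replacement, Taylor's formula and Lemma~\ref{lem:band} give
\[
\E_x\Big[g\int_0^1\nu(x-shg)\,ds\Big]=\nu M\nabla J-\tfrac12\nu\,\E_x[gg^\top]w+O\big((h^2\nabla^2\nu)^*(x)\big).
\]
The remainder has norm at most $C\Delta$, by \eqref{eq:second}. The main terms equal
\[
MZ+\nu M(\nabla J-\nabla\tilde J)-\tfrac12\nu\big(\E_x[gg^\top]-\tilde\tau M\big)w.
\]
We have $|\nabla J|\le|Z|/\nu+C|w|+C\varepsilon$. So balance and \eqref{eq:moll} bound the last two terms by
\[
C\nu\big(\varepsilon+|\nabla J||w|+\sqrt\varepsilon\,|w|\big)\le C\big(\nu\varepsilon+|Z|/R+\nu|w|^2\big).
\]
Together with \eqref{eq:second}, this proves \eqref{eq:flux}. In particular $\wn\jj\le C(\wn Z+\varepsilon)$.

\emph{Step 3: the free energy.} The inequality $\log u\le u-1$ gives
\[
\nu'\log\nu'-\nu\log\nu\le(1+\log\nu)(\nu'-\nu)+(\nu'-\nu)^2/\nu.
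\]
Insert $\nu'-\nu=-h\dv\jj$ and integrate by parts. This is justified because $|\jj|+\ell|\nabla\jj|\le C\nu$, the density $\nu$ has a first moment, and $|\log\nu|$ grows at most logarithmically. We get
\[
\frac{\F_{h,\ell}(\rho')-\F_{h,\ell}(\rho)}h\ge\int\frac{\jj\cdot Z}\nu-\frac h2\int(1+\log\nu)\,\jj\cdot\nabla\tilde\tau-C\wn{h\dv\jj}^2.
\]
Put $D=\wn{\nu(1+\log\nu)h\nabla\tilde\tau}$. By \eqref{eq:flux}, $M\succeq cI$ and Lemma~\ref{lem:band}, the right side is at least
\[
c\wn Z^2-C\Delta\wn Z-CD(\wn Z+\varepsilon)-CR^{-2}(\wn Z+\varepsilon)^2.
\]
For a large fixed $R$, Young's inequality bounds this below by $-C(\varepsilon^2+D^2)$. Finally $\ell\le2Rh$ and $D^2\le C\ell^{1+\beta}\int\nu(1+\log\nu)^2$, and $D=0$ when $\tau$ is constant.
\end{proof}

\subsection{Summation and Convergence}
\noindent\textit{Proof of \eqref{eq:main}:}
Since $J$ is bounded, we may assume $h_1\le1/(2R)$, $\sum_{t\le T}h_t^{1+2\beta}\le1$ and $\sigma\ge1$. Then $t\le h_t^{-3}$ for $t\le T$. Put
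\[
\ell_t=R\,2^{\lceil\log_2h_t\rceil},\qquad\F_t=\F_{h_t,\ell_t},\qquad L_t=\log(1/h_t).
\]
Let $\rho$ be dominated by the law of $\theta_{t-1}$ or of $\theta_t$, and let $\nu=\rho*\varphi_{\ell_t}$. We claim that
\begin{equation}\label{eq:ent}
\int\nu|\log\nu|^i\le CL_t^i(|\rho|+t^{-2}),\qquad i=1,2.
\end{equation}
Indeed, $\nu\le Ch_t^{-N}$ and $\int|x-\theta_0|\nu\le Ct$. On the set where $\nu<t^{-4}(1+|x-\theta_0|)^{-2N-2}$, use $\nu|\log\nu|^i\le C\sqrt\nu$. Elsewhere,
\[
|\log\nu|^i\le CL_t^i+C\log^i(1+|x-\theta_0|)\le CL_t^i+Ct^{-3}|x-\theta_0|,
\]
as one sees by splitting at $|x-\theta_0|=t^6$. This proves \eqref{eq:ent}. Since $J$ is Lipschitz, it follows that
\begin{equation}\label{eq:close}
\Big|\F_t(\rho)-\int J\,d\rho\Big|\le Ch_tL_t(|\rho|+t^{-2}).
\end{equation}

Let $\rho_t$ and $\rho_t^\dagger$ be the laws of $\theta_t$ restricted to the events $\{\sigma>t\}$ and $\{\sigma=t\}$. Step $t$ maps $\rho_{t-1}$ to $\rho_t+\rho_t^\dagger$. The functional $\F_t$ is subadditive, because $-u\log u$ is. So Lemma~\ref{lem:step} and \eqref{eq:ent} give
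\begin{equation}\label{eq:tele}
\F_t(\rho_{t-1})\le\F_t(\rho_t)+\F_t(\rho_t^\dagger)+Ce(h_t).
\end{equation}
Here we used $h^{2+\beta}\log^2(1/h)\le Ch^{1+2\beta}$ when $\beta<1$.

Next we bound $\F_t(\rho_t)-\F_{t+1}(\rho_t)$ for $t<T$. If $\ell_{t+1}=\ell_t$, it is at most $C(h_t-h_{t+1})L_t$, by \eqref{eq:ent}. These terms sum to at most $C\int_0^{h_1}\log(1/h)\,dh$. Otherwise it is at most $C(h_tL_t+h_{t+1}L_{t+1})$, by \eqref{eq:close}. Each dyadic level is entered and left at most once. The total over both cases is therefore at most $Ch_1L_1$.

Sum \eqref{eq:tele} over $t\le T$, using $\rho_T=0$. Applying \eqref{eq:close} to $\rho_0=\delta_{\theta_0}$ and to each $\rho_t^\dagger$ gives \eqref{eq:main}. \hfill$\square$

\medskip\noindent\textit{Proof of convergence:}
Let $\mathcal G_t$ be the history up to time $t$, let $J_-=\liminf_tJ(\theta_t)$, and fix $\iota>0$. The stopping time
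\[
\sigma=\min\{t\ge s:J(\theta_t)\le\E[J_-|\mathcal G_t]+\iota\}
\]
is almost surely finite, because $\E[J_-|\mathcal G_t]\to J_-$. Apply \eqref{eq:main} from time $s$ to $\sigma\wedge T$, and let $T\to\infty$. This gives deterministic $\epsilon_s\to0$ with
\[
J(\theta_s)\le\E[J(\theta_\sigma)|\mathcal G_s]+\epsilon_s\le\E[J_-|\mathcal G_s]+\iota+\epsilon_s.
\]
Hence $\limsup_sJ(\theta_s)\le J_-$ almost surely.

For the gradients we use \cite[Proposition 4.2]{Ben}: if martingale differences $U_t$ have bounded fourth moments and $\sum h_t^3<\infty$, then almost surely $\sum_{s<i\le t}h_iU_i\to0$ as $s\to\infty$, uniformly over windows with $\sum_{s<i\le t}h_i\le1$. Take $U_t=g_t-\E_{\theta_{t-1}}g$.

Suppose $|\nabla J(\theta_s)|\ge\iota$ for infinitely many $s$, and fix a small $u>0$. Over a window that starts at such an $s$ and has total step length $u+o(1)$, the iterate stays within $Cu+o(1)$ of $\theta_s$. Since $M\succeq cI$, the value rises over this window by at least $c\iota^2u-Cu^{1+\beta}-o(1)$. For small $u$ this contradicts the convergence of $J(\theta_t)$. \hfill$\square$

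\section{Theorem \ref{th:low}}
In each example the first coordinate $x$ of $\theta$ is driven to the right at speed about $h^\kappa$, even where $J$ decreases with average slope about $h^\kappa$. We take $\kappa=\beta$ in (a), $\kappa=1$ in (b), and $\kappa=\beta/(1+\beta)$ in (c). In each case the hypothesis on $q$ reads $q(1+2\kappa)\le1$.

\subsection{Keeping Pace with the Learning Rate}
For a constant $c_0>0$, let $\bar x_t=c_0\sum_{s\le t}h_s^{1+\kappa}$. Let $t_k$ be the first time with $\bar x_t\ge k$, and put
\[
\eta_k=h_{t_k},\qquad\delta_k=\eta_k^\kappa.
\]
We have $\bar x_t\sim Ct^{1-q(1+\kappa)}$ and $1-q(1+\kappa)\ge q\kappa$. Therefore $\eta_k\to0$, $\eta_{k+1}/\eta_k\to1$, and
\begin{equation}\label{eq:div}
\sum_k\delta_k=\infty.
\end{equation}
The cell $k\le x<k+1$ will be designed for the step size $\eta_k$. Fix a large $k_0$. Call step $t$ \emph{tuned} if $x_{t-1}$ lies in a cell $k\ge k_0$ and $|h_t/\eta_k-1|\le\delta_k^{2/3}$.

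\begin{lemma}\label{lem:pace}
Suppose $g$ is bounded and $W$ is a Lipschitz function with $|W(\theta)-x|\le1$. Suppose that at every tuned step, the conditional mean of $\Delta W=W(\theta_t)-W(\theta_{t-1})$ is at least $2c_0h_t^{1+\kappa}$. Then $\mathbb P(x_t\to\infty)\ge0.99$ once $x_0$ exceeds a threshold. This threshold depends only on the schedule, on $\kappa,c_0,k_0$, and on the bounds for $g$ and $\nabla W$.
\end{lemma}
\begin{proof}
The lag $Y_t=\bar x_t-W(\theta_t)$ has increments $O(h_t)$. Suppose that $t$ is large and $0\le Y_{t-1}\le\log^2t$. The current cell $k$ then satisfies $|k-\bar x_t|\le2\log^2t$, so
\[
|t_k/t-1|\le\frac{C\log^2t}{t\,h_t^{1+\kappa}}\le Ch_t^\kappa\log^2t.
\]
Thus the step is tuned. Since $\kappa\le1$, there is a small fixed $z>0$ for which the conditional mean of $e^{z(Y_t-Y_{t-1})}$ is at most $1-zc_0h_t^{1+\kappa}+Cz^2h_t^2\le1$.

Suppose $Y$ becomes nonnegative at a large time $s$. By optional stopping, it exceeds $\log^2t$ before becoming negative again with probability at most $e^{z-z\log^2s}$. Choose $t_0$ so that these bounds sum to less than $0.01$ over $s>t_0$. Then choose $x_0$ so large that $Y_{t_0}<0$ surely. With probability at least $0.99$ we have $Y_t\le\log^2t$ for all $t>t_0$, which forces $x_t\to\infty$.
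\end{proof}

Below, $u=x-k$ is the position within cell $k$. We abbreviate $\eta=\eta_k$, $\delta=\delta_k$ and $h=h_t$, and $o(1)$ refers to $k\to\infty$. The drift constants that we obtain do not depend on $c_0$, so we may fix $c_0$ first and then $k_0$.

\subsection{One Parameter}
The idea is aliasing. We hide the decrease of $J$ in a staircase whose period matches the length of the random jumps, so that the iterate hardly feels it.

\textbf{The bandit.} Choose smooth $1$-periodic functions $p,\tilde p$ with values in $(0,1/5)$ as follows. On $[0,1/2]$, $p(u)=e^u/10$ and $\tilde p$ is constant. The function $p$ has two critical points per period, and $\tilde p'\ne0$ at both. Let $b=\delta_k$ on $[k,k+1/2]$, and interpolate smoothly on the rest of the cell, with $b',b''=o(\delta)$. For a function $F$ with $|F|\le1/4$, the six actions are
\[
\begin{array}{c|cccc}
\text{action}&1_\pm&2_\pm&3&4\\\hline
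\text{probability}&\frac14\pm\frac F2&\frac p2(1\pm b)&\tilde p&\frac12-p-\tilde p\\
\text{reward}&\pm1&\pm1&\text{a fair random sign}&0
\end{array}
\]
Then $J=F+pb$, and $\E_\theta[v^2\psi_\theta^2]\ge p'^2/p+\tilde p'^2/\tilde p\ge c$.

\textbf{The staircase.} Take nonzero smooth functions $\omega_0,\omega_1,\omega_2,\varsigma$ with values in $[0,1]$ such that:
\begin{itemize}
\item $\omega_0$ is supported in $[0.2,0.3]$;
\item $\omega_1$ is supported in $[0.1,0.4]$ and equals $1$ near $[0.2,0.3]$;
\item $\omega_2$ is supported in $(1/2,1)$ and equals $1$ at the points of $[0,1]$ where $p'<1/15$;
\item $\varsigma$ is $1$-periodic and supported in $[0,1/2]$ modulo $1$.
\end{itemize}
Let $f_k\in[-1/8,1/8]$ be any sequence with $f_{k+1}\ge f_k-\delta_k$. On each cell $k\ge k_0$, set $F(k)=f_k$ and
\[
F'(\theta)=A_k\omega_2(u)-A\delta\,\omega_0(u)\,\varsigma(B\theta/\eta),
\]
where $A_k$ is determined by $F(k+1)=f_{k+1}$. The integral of $\omega_0(u)\varsigma(B\theta/\eta)$ over the cell tends to a positive constant. So for a large fixed $A$,
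\[
(1+\max|p'|)\,\delta\le A_k\le C(\delta+|f_{k+1}-f_k|).
\]
Keep $F$ and $b$ constant to the left of $k_0$. The oscillating term of $F'$ has size $O(\eta^\beta)$ and derivative $O(\eta^{\beta-1})$, so $F'$ is uniformly $\beta$-H\"older. All six probabilities are bounded below. Hence the score is bounded and satisfies Assumption~\ref{as}.

\textbf{The drift.} Take a smooth $1$-periodic $\chi$ with $\chi'=-1$ on $[0,1/2]$. On cell $k\ge k_0$, set
\[
W(\theta)=\theta+\frac\eta B\,\omega_1(u)\,\chi(B\theta/\eta),
\]
and set $W(\theta)=\theta$ for $\theta<k_0$. Consider a tuned step.

If $u\notin[0.05,0.45]$, then $W$ is the identity on the range of the step, so $\E_\theta\Delta W=hJ'$. Here $J'=A_k\omega_2+\delta p'+o(\delta)\ge\delta/20$.

If $u\in[0.05,0.45]$, the actions $2_\pm$ contribute exactly $\pm1$ to $B\hat g$, and the actions $3$ and $4$ contribute nothing. So $B\hat g=n+z$, where $n$ is a bounded integer with mean $Bp\delta$, and $z=O(|F'|)=O(\delta)$ comes from the actions $1_\pm$. By construction $W'(\theta)=0$ wherever $F'(\theta)\ne0$ in this range, so $zW'(\theta)=0$.

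Write $h=\eta(1+d)$, with $|d|\le\delta^{2/3}$. Modulo $1$, the argument of $\chi$ changes only by $dn+(1+d)z$. Taylor expansion gives
\[
\Delta W=\frac hB\Big[(1+\epsilon)\,n+zW'(\theta)+O(h^2+d^2+\delta^2)\Big],
\]
where $\epsilon=O(h+|d|)$ does not depend on the sample. Thus $\E_\theta\Delta W=hp\delta(1+o(1))\ge h\delta/20$. In both ranges, the hypothesis of Lemma~\ref{lem:pace} holds with $c_0=1/50$.

\textbf{The values.} By \eqref{eq:div}, we can let $f_k$ descend from $1/8$ to $-1/8$, jump back in a single cell, and repeat forever. The steps tend to zero, so on the event $\theta_t\to\infty$ the iterates pass within $o(1)$ of every distant point. Since $J(k)=f_k+o(1)$, the value has no limit. In the jump cells $A_k\ge1/4$, so $J'\ge1/5$ on an interval of fixed length. Hence $J'(\theta_t)\not\to0$.

For the alternative statement, keep $f_k=1/8$ up to an integer $\theta_0$. Then let it decrease, by at most $\delta_k$ per cell, until it reaches $-1/8$ and stays there. The threshold in Lemma~\ref{lem:pace} does not depend on this choice. Now $|J-f_k|\le C\delta_k$ on each cell $k\ge k_0$, and $|J-1/8|\le C\delta_{k_0}$ to the left of $k_0$. Taking $k_0$ large finishes the proof of (a). \hfill$\square$

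\subsection{One-Bit Natural Policy Gradient}
Write $\theta=(x,y)$. Let $\mathrm{vM}(z)$ be the law on the circle with density proportional to $e^{\cos(s-z)}$, and let $i_0>0$ be its Fisher information. An action has three independent parts: a sign $r$ with probabilities $(1+rF)/2$, a draw from $\mathrm{vM}(x+\cos y)$, and a draw from $\mathrm{vM}(y)$. The reward is $r$, so rounding changes nothing and $J=F$. Take
\[
F=f(x)-\tfrac18\cos y,\qquad|f|\le\tfrac14,\quad|f'|\le\tfrac18,\quad|f''|\le C.
\]
The score is bounded and Lipschitz, and therefore $\beta$-H\"older. The Fisher matrix is
\[
K=K_0+\frac{\nabla F\,\nabla F^\top}{1-F^2},\qquad K_0^{-1}=\frac1{i_0}\begin{pmatrix}1+\sin^2y&\sin y\\\sin y&1\end{pmatrix}.
\]
By the Sherman--Morrison formula, there is a scalar $\mu(\theta)\in[c,C]$ such that
\[
\E_\theta g=\mu\Big((1+\sin^2y)f'+\tfrac18\sin^2y,\ \ (f'+\tfrac18)\sin y\Big).
\]
Also $c\le\E_\theta g_y^2\le C$, by Example~\ref{ex:bit}. For $W=x+\frac18\sin^2y$ and small $h$,
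\[
\E_\theta\Delta W\ge h\mu\big(\tfrac1{16}\sin^2y-2|f'|\big)+\tfrac18h^2(1-2\sin^2y)\,\E_\theta g_y^2-Ch^3\ge ch^2-Ch|f'|.
\]
So Lemma~\ref{lem:pace} applies with $\kappa=1$, provided $|f'|\le c'\delta_k$ on cell $k$ for a small constant $c'$. By \eqref{eq:div}, such an $f$ can oscillate between $-1/4$ and $1/4$ forever. On the event $x_t\to\infty$ we then have $\limsup J(\theta_t)\ge1/8$ and $\liminf J(\theta_t)\le-1/8$. This proves (b). \hfill$\square$

\subsection{Two Temperatures}
\begin{lemma}\label{lem:ratchet}
There are smooth functions $U(X,Y)$ and $\chi(X,Y)$, $2\pi$-periodic in both variables, and a constant $c_1>0$, such that $|\chi_X|\le3/4$ and $\chi_{YY}+U_X(1+\chi_X)=c_1$.
\end{lemma}
\begin{proof}
Let $\varrho=\frac12+\frac14\cos Y$ and $z=1/(1+\sqrt{1-\varrho^2})$. Let $c_1>0$ be the mean of $\varrho^2z'^2$. The function $c_1+z(\varrho^2z')'$ has mean zero, so it equals $n''$ for a periodic function $n(Y)$. Put $\chi=\varrho\sin(X+z)+n$. Then
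\[
\chi_{YY}=(\varrho''-\varrho z'^2)\sin(X+z)+\varrho^{-1}(\varrho^2z')'\cos(X+z)+n''.
\]
Under the probability density in $X$ proportional to $1/(1+\varrho\cos(X+z))$, the sine has mean $0$ and the cosine has mean $-\varrho z$. So $\chi_{YY}$ has mean $c_1$ under this density. Hence $(c_1-\chi_{YY})/(1+\chi_X)$ integrates to zero over a period in $X$. Let $U$ be its primitive from $X=0$.
\end{proof}

\textbf{The bandit.} Write $\theta=(x,y)$. An action consists of a uniform index $i\in\{1,2\}$, a draw from $\mathrm{vM}(x)$ if $i=1$ or from $\mathrm{vM}(y)$ if $i=2$, and an independent sign $r$ with probabilities $(1+rF)/2$. The reward is $r$ if $i=2$ and zero otherwise. Then
\[
J=F/2,\qquad K=\tfrac{i_0}2I+\frac{\nabla F\,\nabla F^\top}{1-F^2}.
\]
We will have $|F|\le1/2$, and $|\nabla F|=O(\delta)$ on cell $k$. So for either PG or NPG,
\[
g=\zeta e_y+O(\delta),\qquad\E_\theta g=\mu\nabla F+O(\delta^2).
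\]
Here $\mu>0$ is a constant, and $\zeta$ is a bounded symmetric variable whose law does not depend on $\theta$. Write $\E\zeta^2=2s>0$.

\textbf{The ratchet.} Let $\ell=\eta^{1/(1+\beta)}$, so that $\delta=\ell^\beta$ and $\ell\delta=\eta$. Let $a>0$ be a small constant, and let $\omega$ be a smooth cutoff with values in $[0,1]$, supported in $(0,1)$. On cell $k\ge k_0$, put $(X,Y)=(x/(a\ell),y/\ell)$ and
\[
F=f(x)+\frac s\mu a^2\eta\,\omega(u)\,U(X,Y),\qquad W=x+a\ell\,\omega(u)\,\chi(X,Y),
\]
where $f$ is smooth, $|f|\le1/4$ and $f',f''=O(\delta)$. For $x<k_0$, let $F=f$ and $W=x$, with $f'$ tapering to zero. We have $|\nabla F|=O(\ell^\beta)$ and $|\nabla^2F|=O(\ell^{\beta-1})$, so Assumption~\ref{as} holds.

The derivatives of $W$ of order $j=1,2,3$ are $O(\ell^{1-j})$. At a tuned step, therefore,
\[
\E_\theta\Delta W=h\mu\nabla F\cdot\nabla W+h^2sW_{yy}+O(h\delta^2).
\]
Substituting $F$ and $W$ gives
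\[
\frac{\E_\theta\Delta W}{h\delta}=\frac{\mu f'}\delta(1+\omega\chi_X)+sa\,\omega\Big[U_X(1+\omega\chi_X)+\chi_{YY}+a^2\omega U_Y\chi_Y\Big]+o(1).
\]
By Lemma~\ref{lem:ratchet}, we can fix $a$ so small that the bracket is at least $c_1/2$ where $\omega=1$. Everywhere the bracket is bounded independently of $\omega$, and $1+\omega\chi_X\in[1/4,7/4]$. So there are constants $c',C'>0$, independent of $\omega$, such that the right side is at least a positive constant whenever
\[
f'\ge-c'\delta\ \text{ where }\omega=1,\qquad f'\ge C'\delta\ \text{ where }\omega<1.
\]
Choose $\omega$ equal to $1$ outside sufficiently short neighbourhoods of the endpoints. These constraints then allow $f(k+1)-f(k)$ to take any value in $[-c'\delta_k/2,\,c'\delta_k/2]$. The pieces can be joined smoothly, since $\delta_{k+1}/\delta_k\to1$.

By \eqref{eq:div}, we can let $f(k)$ oscillate between $-1/8$ and $1/8$ forever. Lemma~\ref{lem:pace} gives $x_t\to\infty$ with probability at least $0.99$. On this event $J(\theta_t)=f(x_t)/2+o(1)$ has no limit. This proves (c). \hfill$\square$

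\end{document}
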